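\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Synchronization on the circle from four nonnegative derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ unit vectors in $\R^d$ follow the gradient of a sum of pair interactions $\varphi(x_i^\top x_j)$. For $d\geq3$, synchronization is guaranteed by the signs of two derivatives: $\varphi'>0$ and $\varphi''\geq0$. For $d=2$ this is false, even on complete graphs, and the known criteria involve the sizes of Taylor coefficients or of derivatives.

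We show that signs are enough on the circle too. If $\varphi'>0$ and $\varphi'',\varphi''',\varphi''''\geq0$, then every second-order critical point is synchronized, for every $n$. Three derivatives do not suffice. The result covers all absolutely monotone interactions with $\varphi'>0$, including sums of attention heads at arbitrary temperatures.

We also allow incomplete graphs. Under our condition, and under that of \citet{CRMB}, each point may lose a fixed fraction of its edges. For $\varphi(t)=e^{\beta t}$, we prove that the largest admissible fraction is of order $1/\sqrt\beta$ as $\beta\to\infty$.
\end{abstract}

\section{Introduction}

Given symmetric weights $w_{ij}\geq0$ and a $C^2$ function $\varphi\colon[-1,1]\to\R$ with $\varphi'>0$, we study gradient ascent on
\begin{align}
 f(x_1,\ldots,x_n)=\frac12\sum_{i,j=1}^n w_{ij}\,\varphi(x_i^\top x_j),
 \qquad x_i\in\R^d,\quad \|x_i\|=1. \tag{P}\label{eq:P}
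\end{align}
On a connected graph, $f$ is maximal exactly at the \emph{synchronized} states $x_1=\cdots=x_n$. We ask which interactions $\varphi$ lead there from almost every initial state. Linear $\varphi$ gives the model of \citet{Kuramoto}. Exponential $\varphi$ gives the self-attention dynamics of \citet{GLPR}.

\subsection*{Benign landscapes}

Call a critical point of $f$ \emph{second-order critical} if the Hessian there is negative semidefinite. Call the landscape \emph{benign} if all such points are synchronized. When $\varphi$ is real-analytic, a benign landscape implies that gradient flow synchronizes from almost every initial state. This holds in any smooth Riemannian metric, so it includes normalized self-attention \citep[App.~A and Rem.~B.1]{GLPR}.

\citet[Thm.~13]{MTG} proved that the landscape is benign if $d\geq3$, the graph is connected, $\varphi'>0$ and $\varphi''\geq0$; see also \citep[Thm.~1]{CRMB}. \citet[Thm.~3]{CRMB} showed that this fails for $d=2$, even with all weights equal to one. They also found a sufficient condition for the circle. By their Theorem~4, the landscape is benign for weights $w_{ij}=q_iq_j$ with $q_i>0$ if, on $[-1,1]$,
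\begin{align}
 \varphi'>0,\qquad \varphi''\geq0,\qquad
 \varphi'(t)=\sum_{\ell\geq0}a_\ell t^\ell\quad\text{with}\quad a_0>a_1\geq a_2\geq\cdots.
 \tag{T}\label{eq:T}
\end{align}
Here $a_0=a_1$ is also allowed if $\varphi''>0$. This covers $\varphi'(t)=e^{\beta t}$ for $0\leq\beta\leq1$.

\citet[Thm.~2.1]{PRY} gave a second criterion, in terms of $g(\theta)=\sin\theta\,\varphi'(\cos\theta)$. If $g'(\theta)<0$ for $\tau<|\theta|\leq\pi$ and
\begin{align}
 \tau\int_{-\pi}^{\pi}(g''')_+\ \leq\ 4\Big(1+\frac{\tau}{2\pi}\Big)g'(0), \label{eq:PRY}
\end{align}
then the complete graph has a benign landscape on the circle. They obtained synchronization for all $\beta\geq-0.16$. Inequality~\eqref{eq:PRY} limits the range of the interaction relative to its finest features, so it is suited to interactions with a single length scale.

\subsection*{A sign condition, two obstructions and incomplete graphs}

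Our main result is a counterpart, for the circle, of the theorem of \citeauthor{MTG}. Only signs enter the hypothesis. The proof is in Section~\ref{sec:four}.

\begin{theorem}[Four derivatives]\label{thm:four}
Let $\varphi$ be $C^4$ and assume that, on $[-1,1]$,
\begin{align}
 \varphi'>0,\qquad \varphi''\geq0,\qquad \varphi'''\geq0,\qquad \varphi''''\geq0. \tag{D}\label{eq:D}
\end{align}
Let $w_{ij}=q_iq_j$ with $q_i>0$. Then the landscape of~\eqref{eq:P} is benign for all $n\geq1$ and $d\geq2$. Moreover, if $d=2$ and $w_{ij}=1$, the Hessian at any non-synchronized critical point has an eigenvalue at least $(1-\frac\pi4)\varphi'(-1)$.
\end{theorem}

\begin{corollary}\label{cor:abs}
Theorem~\ref{thm:four} applies to every smooth $\varphi$ whose derivative is positive and absolutely monotone on $[-1,1]$ (that is, all derivatives of $\varphi'$ are nonnegative). In particular, it applies when
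\[
 \varphi'(t)=\sum_{h=1}^H c_h e^{\beta_h t}\qquad\text{or}\qquad \varphi'(t)=(1+\delta-t)^{-s},
\]
for all $c_h,\delta>0$ and $\beta_h,s\geq0$, and when $\varphi'$ is a finite sum of products of such functions.
\end{corollary}

This includes all the examples of \citet[Cor.~5]{CRMB} and the whole range $\beta\geq0$ of \citet{PRY}. Sums of exponentials are the energies of multi-head attention with positive scalar score matrices. \citet{Pendharkar} asks whether stable critical points of the multi-head flow are single clusters; the corollary says that for such heads they are.

Two terms already escape both earlier criteria. Take $\varphi'(t)=1+e^{\beta(t-1)}$. Then $a_2>a_1$ for $\beta>2$, so~\eqref{eq:T} fails. As $\beta\to\infty$ we have $g'(0)=2$, $g'(\beta^{-1/2})\to1$ and $g'(\pi/3)\to1/2$. Hence $\tau\geq\pi/3$ and $\int(g''')_+\geq\max|g''|\geq(1-o(1))\sqrt\beta$, so~\eqref{eq:PRY} fails as well.

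The number four in Theorem~\ref{thm:four} is optimal. One might also hope to improve~\eqref{eq:T} by asking only that the $a_\ell$ be nonnegative, but that is not possible. Section~\ref{sec:obstacles} proves both statements.

\begin{theorem}[Obstructions]\label{thm:obstacles}
Let $d=2$ and $w_{ij}=1$. Each of the following classes contains a real-analytic $\varphi$ such that, for all sufficiently large $n$, problem~\eqref{eq:P} has non-synchronized local maxima that attract an open set of initial states:
\begin{enumerate}
 \item[(a)] $\varphi',\varphi'',\varphi'''>0$ on $[-1,1]$;
 \item[(b)] $\varphi',\varphi''>0$ on $[-1,1]$, and $\varphi'$ is a polynomial with nonnegative coefficients.
\end{enumerate}
\end{theorem}

Next we relax the assumption on the graph. Say that the weights are \emph{$\varepsilon$-complete} if, after multiplying them by a positive constant, there are $q_i>0$ with $\sum_iq_i=1$ and
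\begin{align}
 \sum_{j\neq i}|w_{ij}-q_iq_j|\leq\varepsilon q_i\qquad\text{for all } i. \label{eq:complete}
\end{align}
Positive rank-one weights are $0$-complete. An unweighted graph with minimum degree at least $(1-\varepsilon)n$ is $\varepsilon$-complete, with $q_i=1/n$. The next theorem, proved in Section~\ref{sec:dense}, contains \citep[Thm.~4]{CRMB} as a special case.

\begin{theorem}[Nearly complete graphs]\label{thm:dense}
Let $\varphi$ satisfy~\eqref{eq:D} or~\eqref{eq:T}. There is $\varepsilon>0$, depending only on $\varphi$, such that the landscape of~\eqref{eq:P} is benign for all $n\geq1$, all $d\geq2$ and all $\varepsilon$-complete weights.
\end{theorem}

\citet[\S6]{CRMB} ask which graphs synchronize on the circle under exponential interactions. In terms of minimum degree, Appendix~\ref{app:exp} answers this up to a constant factor in the fraction of missing edges.

\begin{theorem}[Exponential interactions]\label{thm:exp}
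Let $\varphi'(t)=e^{\beta(t-1)}$. There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
 \item[(a)] For all $\beta\geq0$, $n\geq1$ and $d\geq2$, the landscape is benign whenever the weights are $\varepsilon$-complete with $\varepsilon\leq c/\sqrt{1+\beta}$.
 \item[(b)] For $d=2$ and every $\beta\geq1$, there are arbitrarily large connected unweighted graphs, with minimum degree at least $(1-C/\sqrt\beta)\,n$, for which non-synchronized local maxima attract an open set of initial states.
\end{enumerate}
\end{theorem}

\begin{remark}
Neither of~\eqref{eq:D} and~\eqref{eq:T} implies the other: $\varphi'(t)=2+t+t^2+t^3$ satisfies only~\eqref{eq:T}. The negative values of $\beta$ treated by \citet{PRY} satisfy neither. The constants $\varepsilon$ in Theorem~\ref{thm:dense} and $c$ in Theorem~\ref{thm:exp} come from compactness and are not explicit.
\end{remark}

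\section{Further related work}

The closest precedent for our proof is the work of \citet{PRY}. They integrate the third derivative of the mean field against a parabola on each gap between neighboring clusters, and compare the result with the stability of single clusters, a test going back to \citet{Taylor}. We use their identity, with their normalization of the parabolas. They continue by bounding the gaps by $\tau$ and discarding the negative part of $g'''$. We replace these two steps with an inequality that is linear in $g$ and invariant under dilations (Lemma~\ref{lem:line}). Interactions of different ranges can then be added freely.

The decomposition into truncated powers that we need is that of multiply monotone functions \citep{Williamson}. Absolutely monotone potentials are the class for which \citet{CK} study energy \emph{minimization} on spheres.

Our counterexamples are twisted states in the sense of \citet{WSG}. Smoothing a ReLU, repeating the vertices of a polygon and perturbing their multiplicities are devices from \citet[\S5]{CRMB}.

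For linear $\varphi$, minimum-degree conditions have been studied since \citet{Taylor}. The sufficient degree fraction was lowered to $3/4$ by \citet{KST}, and below $3/4$ by \citet{LZ}. A recent preprint (arXiv:2612.25900) identifies the exact value as $0.6929\ldots$. For exponential $\varphi$, every connected graph synchronizes once $\beta\geq n^2/\pi^2$, by a cut argument of \citet{GLPR}; see \citep[Cor.~7]{CRMB}. Theorem~\ref{thm:exp} imposes no relation between $n$ and $\beta$. Its proof passes through second-order critical measures, whose atomic structure is studied for attention energies by \citet{AGR}.

\section{Optimality conditions in angular coordinates}\label{sec:conditions}

Weights that are $\varepsilon$-complete with $\varepsilon<1/2$ define a connected graph. Otherwise some component would have $q$-mass at most $1/2$, and its vertices would violate~\eqref{eq:complete}. Our positive results for $d\geq3$ therefore follow from the theorem of \citeauthor{MTG}, and we take $d=2$ from now on.

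Write $x_i=(\cos\theta_i,\sin\theta_i)$ with $\theta_i\in\T=\R/2\pi\mathbb Z$. The function $g(\theta)=\sin\theta\,\varphi'(\cos\theta)$ is odd and positive on $(0,\pi)$. Its derivative is
\begin{align}
 g'(\theta)=t\varphi'(t)-(1-t^2)\varphi''(t),\qquad t=\cos\theta. \label{eq:gprime}
\end{align}
In particular, $g'(0)=\varphi'(1)>0$ and $g'(\pi)=-\varphi'(-1)<0$. Differentiating $f$ twice shows that a configuration is second-order critical exactly when
\begin{align}
 \sum_j w_{ij}\,g(\theta_i-\theta_j)&=0 &&\text{for all } i, \label{eq:first}\\
 \frac12\sum_{i,j}w_{ij}\,g'(\theta_i-\theta_j)(\alpha_i-\alpha_j)^2&\geq0 &&\text{for all }\alpha\in\R^n. \label{eq:second}
\end{align}
The form in~\eqref{eq:second} is minus the Hessian. We call a critical point a \emph{nondegenerate maximizer} if~\eqref{eq:second} is strict for all nonconstant $\alpha$. Such a point is a local maximum, and its rotations together attract an open set.

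The following fact is standard \citep[Prop.~12]{MTG}.

\begin{lemma}\label{lem:arc}
On a connected graph, a critical configuration contained in an arc of length less than $\pi$ is synchronized.
\end{lemma}
\begin{proof}
Let $\theta_i$ be the last point along the arc. All terms of~\eqref{eq:first} are nonnegative, so every neighbor of $i$ is at $\theta_i$. Connectivity propagates this to all points.
\end{proof}

For rank-one weights, it is convenient to work with measures. Given a finite positive measure $\mu$ on $\T$, define the mean field $\chi=g*\mu$ and the form
\begin{align}
 Q_\mu(\alpha)&=\frac12\iint g'(x-y)\big(\alpha(x)-\alpha(y)\big)^2\dd\mu(x)\dd\mu(y)\nonumber\\
 &=\int\chi'\alpha^2\dd\mu-\iint g'(x-y)\alpha(x)\alpha(y)\dd\mu(x)\dd\mu(y). \label{eq:Q}
\end{align}
We call $\mu\neq0$ \emph{stable} if $\chi=0$ on $\supp\mu$ and $Q_\mu(\alpha)\geq0$ for all continuous $\alpha$. By density, the inequality then holds for all $\alpha\in L^2(\mu)$. If $w_{ij}=q_iq_j$, a second-order critical point gives the stable measure $\sum_iq_i\delta_{\theta_i}$.

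\begin{lemma}\label{lem:atomic}
A stable measure is purely atomic, and each atom $z$ satisfies $\chi'(z)\geq g'(0)\,\mu(\{z\})$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of accumulation points of $\supp\mu$. Since $\chi$ vanishes on the support, $\chi'=0$ on $Z$. Let $I$ be an arc so short that $g'(x-y)>0$ for $x,y\in I$. By~\eqref{eq:Q}, $Q_\mu(\mathbf 1_{Z\cap I})<0$ unless $\mu(Z\cap I)=0$. Thus $\mu(Z)=0$, and $\mu$ is carried by the countably many isolated points of its support. The last claim is the inequality $Q_\mu(\mathbf 1_{\{z\}})\geq0$.
\end{proof}

\section{Four derivatives suffice on the circle: Theorem~\ref{thm:four}}\label{sec:four}

At each atom of a stable measure, the field $\chi$ vanishes and has a definite positive slope. We show that a weighted sum of these slopes is too small for that to happen, unless there is only one atom.

For a $C^1$ function $u$ and $a<b$, set
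\[
 H_u(a,b)=\frac{u'(a)+u'(b)}{b-a}-\frac{2\big(u(b)-u(a)\big)}{(b-a)^2}.
\]
If $u$ is $C^3$ on $[a,b]$, two integrations by parts give the identity used by \citet{PRY}:
\begin{align}
 H_u(a,b)=\int_a^b u'''(x)\,\frac{(x-a)(b-x)}{(b-a)^2}\dd x\ \leq\ \frac14\int_a^b(u''')_+. \label{eq:H}
\end{align}
We first bound sums of such terms for the model forces
\[
 G_r(x)=x\,(r^2-x^2)_+^2,\qquad r\geq0,
\]
which are $C^1$ on $[0,\infty)$. The bound has the same form for every range $r$.

\begin{lemma}\label{lem:line}
For every $r\geq0$, every $K\geq1$ and all $0=y_0<y_1<\cdots<y_K$,
\[
 \sum_{k=0}^{K-1}H_{G_r}(y_k,y_{k+1})\leq\frac{G_r'(0)}{y_1}.
\]
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Since $G_r(x)=r^5G_1(x/r)$, we may take $r=1$. Write $G=G_1$ and $H=H_G$. Define a continuous function $V\geq0$ by $V(y)=0$ for $y\geq1$ and
\[
 V(y)=\frac{4+6y-10y^3}{3}=\frac23(1-y)(2+5y+5y^2)\qquad\text{for } 0\leq y\leq1.
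\]
We claim that
\begin{align}
 H(a,b)\leq V(a)-V(b)\qquad\text{for all } 0\leq a<b. \label{eq:telescope}
\end{align}
Suppose first that $b\leq1$. On $[0,1]$ we have $G'''(x)=60x^2-12=-6V'(x)$. With $\Delta=b-a$ and $s=(a+b)/2$, integration gives
\begin{align}
 H(a,b)=(10s^2-2)\Delta+\tfrac12\Delta^3,\qquad V(a)-V(b)=(10s^2-2)\Delta+\tfrac56\Delta^3, \label{eq:exact}
\end{align}
so~\eqref{eq:telescope} holds. If $a\geq1$, both sides vanish. If $a<1<b$, then $H(a,b)=G'(a)v+2G(a)v^2$ with $v=1/(b-a)\in(0,1/(1-a))$. This is convex in $v$ because $G(a)\geq0$. Hence $H(a,b)\leq\max\{0,H(a,1)\}\leq V(a)$, which proves~\eqref{eq:telescope}.

Applying~\eqref{eq:telescope} to every interval except the first bounds the sum by $H(0,y_1)+V(y_1)$. If $y_1\geq1$, this equals $1/y_1$. If $y_1<1$, it equals $(4-y_1^3)/3$ by~\eqref{eq:exact}, and that is at most $1/y_1$ because $4y_1\leq y_1^4+3$. Finally, $G'(0)=1$.
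\end{proof}

Condition~\eqref{eq:D} is used only to write $g$ as a sine plus a positive mixture of model forces.

\begin{lemma}\label{lem:mixture}
Under~\eqref{eq:D}, there is a finite nonnegative measure $\sigma$ on $[0,\pi]$ such that
\[
 g(x)=\varphi'(-1)\sin x+\int G_r(x)\dd\sigma(r)\qquad\text{for } 0\leq x\leq\pi.
\]
\end{lemma}
\begin{proof}
Use the variable $v=\pi^2-x^2\in[0,\pi^2]$. Euler's product gives
\[
 \frac{\sin x}{x}=S(v):=\prod_{k\geq1}\frac{(k^2-1)\pi^2+v}{k^2\pi^2}.
\]
The product converges locally uniformly in the complex plane. Thus $S$ is entire, has nonnegative Taylor coefficients, and vanishes at $0$. Also $\cos x=C(v)$, where $C(0)=-1$ and $C'=S/2$.

The function $\psi=\varphi'-\varphi'(-1)$ and its first three derivatives are nonnegative on $[-1,1]$. By the chain and product rules, the same is true of $\kappa(v)=S(v)\,\psi(C(v))$ on $[0,\pi^2]$. Both factors vanish at $0$, so $\kappa(0)=\kappa'(0)=0$. Taylor's formula reads
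\[
 \kappa(v)=\frac12\kappa''(0)\,v^2+\frac12\int_0^{\pi^2}(v-s)_+^2\,\kappa'''(s)\dd s.
\]
Multiply by $x$. The left-hand side becomes $g(x)-\varphi'(-1)\sin x$. On the right, $xv^2=G_\pi(x)$ and $x(v-s)_+^2=G_r(x)$ with $r=\sqrt{\pi^2-s}$.
\end{proof}

We can now return to the circle. Set $\gamma=(1-\frac\pi4)\varphi'(-1)>0$.

\begin{lemma}\label{lem:circle}
Assume~\eqref{eq:D}. If $K\geq2$ and $0=y_0<y_1<\cdots<y_K=2\pi$, then
\[
 \sum_{k=0}^{K-1}H_g(y_k,y_{k+1})\leq\big(g'(0)-\gamma\big)\,\omega,\qquad\text{where}\quad \omega=\frac1{y_1}+\frac1{2\pi-y_{K-1}}.
\]
\end{lemma}
\begin{proof}
Let $u=\int G_r\dd\sigma(r)$. This function is $C^1$ on $[0,\infty)$ and vanishes on $[\pi,\infty)$. Since $g(2\pi-x)=-g(x)$, Lemma~\ref{lem:mixture} gives, on $[0,2\pi]$,
\[
 g(x)=\varphi'(-1)\sin x+u(x)+\tilde u(x),\qquad \tilde u(x)=-u(2\pi-x).
\]
The map $u\mapsto H_u$ is linear. Integrating Lemma~\ref{lem:line} against $\sigma$ shows that $u$ contributes at most $u'(0)/y_1$ to the sum. Since $H_{\tilde u}(a,b)=H_u(2\pi-b,2\pi-a)$, the same lemma for the reflected partition shows that $\tilde u$ contributes at most $u'(0)/(2\pi-y_{K-1})$.

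The first and last intervals are distinct, so their lengths add up to at most $2\pi$. Hence $\omega\geq2/\pi$, and~\eqref{eq:H} gives
\[
 \sum_kH_{\sin}(y_k,y_{k+1})\leq\frac14\int_0^{2\pi}(-\cos x)_+\dd x=\frac12\leq\frac\pi4\,\omega.
\]
Add the three contributions and use $g'(0)=\varphi'(-1)+u'(0)$.
\end{proof}

\begin{lemma}\label{lem:dirac}
Under~\eqref{eq:D}, every stable measure is supported on one point.
\end{lemma}
\begin{proof}
Let $\mu$ be any finite positive measure. Let $F=\{z_1<\cdots<z_K\}\subset[0,2\pi)$ be a set of $K\geq2$ zeros of $\chi$, extended by $z_{k+K}=z_k+2\pi$. Put
\[
 m_k=\mu(\{z_k\}),\qquad \omega_k=\frac1{z_k-z_{k-1}}+\frac1{z_{k+1}-z_k}\geq\frac2\pi.
\]
Since $\chi$ vanishes on $F$,
\[
 \sum_{k=1}^K\omega_k\chi'(z_k)=\sum_{k=1}^KH_\chi(z_k,z_{k+1})=\int\sum_{k=1}^KH_g(z_k-y,z_{k+1}-y)\dd\mu(y).
\]
For $y=z_j$, the integrand is at most $(g'(0)-\gamma)\omega_j$, by periodicity and Lemma~\ref{lem:circle}. For any other $y$, it is at most $A=\frac14\int_\T(g''')_+$, by~\eqref{eq:H}. Therefore
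\begin{align}
 \sum_{k=1}^K\omega_k\big(\chi'(z_k)-g'(0)m_k+\gamma m_k\big)\leq A\,\mu(\T\setminus F). \label{eq:key}
\end{align}
Now suppose $\mu$ is stable and has at least two atoms. For every finite set $F$ of at least two atoms, Lemma~\ref{lem:atomic} and~\eqref{eq:key} give $\frac2\pi\gamma\,\mu(F)\leq A\,\mu(\T\setminus F)$. As $\mu$ is purely atomic, $F$ can carry all but an arbitrarily small part of the mass. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
The first claim is Lemma~\ref{lem:dirac} applied to $\sum_iq_i\delta_{\theta_i}$. For the second, take a non-synchronized critical point with unit weights. Let $\mu=\sum_i\delta_{\theta_i}$ and $F=\supp\mu$. By~\eqref{eq:key}, some cluster $z_k$ satisfies $\chi'(z_k)-g'(0)m_k\leq-\gamma m_k$. The indicator vector of that cluster has squared norm $m_k\geq1$, and the Hessian takes the value $-Q_\mu(\mathbf 1_{\{z_k\}})\geq\gamma m_k^2$ on it. The largest eigenvalue is therefore at least $\gamma$.
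\end{proof}

\section{Obstacles to weaker assumptions: Theorem~\ref{thm:obstacles}}\label{sec:obstacles}

We make one regular polygon stable and then place many points near each of its vertices. The second step uses a variant of \citep[Lem.~15]{CRMB}.

\begin{lemma}\label{lem:repeat}
Let $N_1,\ldots,N_m$ be positive integers and let $w_{ii}>0$. Suppose $(\theta_1,\ldots,\theta_m)$ is a nondegenerate maximizer for the weights $N_iN_jw_{ij}$. Replace point $i$ by $N_i$ copies, with weight $w_{ij}$ between any copy of $i$ and any copy of $j$. The result is again a nondegenerate maximizer.
\end{lemma}
\begin{proof}
Condition~\eqref{eq:first} carries over directly. Put $k_{ij}=w_{ij}g'(\theta_i-\theta_j)$. Split a perturbation of the copies of $i$ into its mean $\bar\alpha_i$ and a vector $\xi_i\in\R^{N_i}$ with zero sum. The form in~\eqref{eq:second} becomes
\[
 \frac12\sum_{i,j}N_iN_jk_{ij}(\bar\alpha_i-\bar\alpha_j)^2+\sum_i\Big(\sum_jN_jk_{ij}\Big)\|\xi_i\|^2.
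\]
Testing the original form on a coordinate vector gives $\sum_{j\neq i}N_jk_{ij}\geq0$, and $k_{ii}>0$. So the expression is positive unless $\bar\alpha$ is constant and all $\xi_i$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstacles}]
With unit weights, the regular $m$-gon is critical because $g$ is odd. The cycle form $\sum_i(\alpha_{i+1}-\alpha_i)^2$ is positive definite modulo constants. Hence the $m$-gon is a nondegenerate maximizer if $g'(2\pi/m)>0$ and the ratios $g'(2\pi j/m)/g'(2\pi/m)$, $2\leq j\leq m/2$, are close enough to zero. We arrange this in both classes. Write $t_j=\cos(2\pi j/m)$.

(a) Take $m=9$ and
\[
 \varphi'(t)=\eta\log\big(1+e^{(t-1/5)/\eta}\big),\qquad\eta>0.
\]
Then $\varphi',\varphi'',\varphi'''>0$. We have $t_1=0.766\ldots$ and $t_2=0.173\ldots<1/5$. Let $\eta\to0$ in~\eqref{eq:gprime}. For $j=2,3,4$ we get $g'(2\pi j/9)\to0$, whereas
\[
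 g'(2\pi/9)\to t_1\big(t_1-\tfrac15\big)-(1-t_1^2)=t_2-\tfrac15t_1>0.
\]
Any small enough $\eta$ works.

(b) Take $m=5$, $P(t)=8t^2(1+t)$, and for a positive integer $p$,
\[
 \varphi'(t)=1+\int_{-1}^t\big(1+P(s)^p\big)\dd s.
\]
Then $\varphi',\varphi''\geq1$ on $[-1,1]$. The coefficients of $\varphi'$ are nonnegative, since those of $\varphi''$ are and $\varphi'(0)>0$. The cubic $P(t)-1=(2t+1)(4t^2+2t-1)$ has roots $t_2<-\frac12<t_1$. Thus $\varphi''(t_1)=\varphi''(t_2)=2$ for every $p$. Moreover, $0\leq P\leq1$ on $[-1,t_2]$ and $P>1$ on $(t_2,-\frac12)$. So $\varphi'(t_2)$ stays bounded as $p\to\infty$, while $\varphi'(t_1)\to\infty$. Since $t_1>0$, equation~\eqref{eq:gprime} shows that $g'(2\pi/5)\to\infty$ and $g'(4\pi/5)$ stays bounded. Any large enough $p$ works.

In either case, fix such a $\varphi$. Hold $\theta_1$ fixed and apply the implicit function theorem. For every $q\in\R^m$ close to $(1,\ldots,1)$, the weights $q_iq_j$ have a nondegenerate maximizer close to the $m$-gon. Given a large $n$, let $N=\lfloor n/m\rfloor$ and write $n=\sum_iN_i$ with $N_i\in\{N,N+1\}$. Take $q_i=N_i/N$ and apply Lemma~\ref{lem:repeat}.
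\end{proof}

\section{Synchronization on nearly complete graphs: Theorem~\ref{thm:dense}}\label{sec:dense}

Let the weights satisfy~\eqref{eq:complete}, let $\theta$ be second-order critical, and let $\mu=\sum_iq_i\delta_{\theta_i}$. Then $\mu$ is approximately stable: for all $i$ and all continuous $\alpha$,
\begin{align}
 |\chi(\theta_i)|\leq\varepsilon\|g\|_\infty,\qquad
 \chi'(\theta_i)\geq-\varepsilon\|g'\|_\infty,\qquad
 Q_\mu(\alpha)\geq-2\varepsilon\|g'\|_\infty\int\alpha^2\dd\mu. \label{eq:approx}
\end{align}
Each bound comes from replacing $w_{ij}$ by $q_iq_j$. The first uses~\eqref{eq:first}. The second uses~\eqref{eq:second} for the $i$th coordinate vector, together with $g'(0)>0$. The third uses~\eqref{eq:second} and $(\alpha_i-\alpha_j)^2\leq2\alpha_i^2+2\alpha_j^2$. None of the bounds involves $n$, which allows us to pass to a limit.

\begin{lemma}\label{lem:compact}
Let $\varphi_k\to\varphi$ in $C^2$, with $\varphi_k',\varphi'>0$. Assume that every stable measure for $\varphi$ is supported on one point. For each $k$, let $\theta^k$ be second-order critical for $\varphi_k$ and some $\varepsilon_k$-complete weights, on any number of points. If $\varepsilon_k\to0$, then $\theta^k$ is synchronized for all large $k$.
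\end{lemma}
\begin{proof}
Otherwise, pass to a subsequence of non-synchronized configurations whose probability measures $\mu_k$ converge weakly to some $\mu$. Since $g_k\to g$ in $C^1$, the fields $\chi_k=g_k*\mu_k$ converge to $\chi=g*\mu$ in $C^1$. Every point of $\supp\mu$ is a limit of points of $\supp\mu_k$. By~\eqref{eq:approx}, $\mu$ is stable. After a rotation, $\mu=\delta_0$ and $\chi=g$.

The first two bounds in~\eqref{eq:approx} now give $g(\theta_i^k)=o(1)$ and $g'(\theta_i^k)\geq-o(1)$, uniformly in $i$. The only zeros of $g$ are $0$ and $\pi$, and $g'(\pi)<0$. Hence \emph{all} points of $\theta^k$ are close to $0$ for large $k$. The graph is connected, so Lemma~\ref{lem:arc} gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Stable measures are supported on one point, by Lemma~\ref{lem:dirac} under~\eqref{eq:D} and by Lemma~\ref{lem:taylor} in Appendix~\ref{app:taylor} under~\eqref{eq:T}. If no $\varepsilon>0$ worked, counterexamples with $\varepsilon_k\to0$ would contradict Lemma~\ref{lem:compact} with $\varphi_k=\varphi$.
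\end{proof}

\section{Conclusions and perspectives}

On complete graphs, the signs of two derivatives guarantee synchronization on spheres, and exactly four are needed on the circle. Several questions remain.

\begin{itemize}
\item (\textbf{Fractional order}) Let $\varphi'$ be a positive constant plus a smooth positive mixture of the functions $(t-\tau)_+^s$. The complete graph is always benign for $s=2$, and not always for $s=1$. What is the critical exponent?

\item (\textbf{Degree threshold}) Does the largest admissible fraction of missing edges in Theorem~\ref{thm:exp}, multiplied by $\sqrt\beta$, have a limit?

\item (\textbf{A common criterion}) The proofs under~\eqref{eq:D} and~\eqref{eq:T} use different escape directions. Is the landscape benign for the sum of one interaction of each kind?

\item (\textbf{Signatures}) Inequality~\eqref{eq:key} produces one unstable direction. \citet{CRMB} ask whether, for exponential interactions, a critical point with $K$ clusters always has $K-1$ of them. Our argument does not decide this.
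\end{itemize}

\appendix

\section{Stable measures for decreasing Taylor coefficients}\label{app:taylor}

Theorem~\ref{thm:dense} needs \citep[Thm.~4]{CRMB} for general measures. The argument below is theirs, written with integrals.

\begin{lemma}\label{lem:taylor}
Under~\eqref{eq:T}, every stable measure is supported on one point.
\end{lemma}
\begin{proof}
Rotate so that $\int\sin x\dd\mu=0$. Write $t=\cos(x-y)$, and take all double integrals with respect to $\mu\otimes\mu$. We have
\[
 t(\sin x-\sin y)^2=2(1-t)\sin x\sin y+\sin(x-y)(\sin x\cos x-\sin y\cos y).
\]
After multiplication by $\varphi'(t)$, the last term integrates to zero because $\chi=0$ on $\supp\mu$. Also $(1-t)\varphi'(t)=a_0-\sum_{\ell\geq1}(a_{\ell-1}-a_\ell)t^\ell$, with uniform convergence since $a_\ell$ decreases to $0$. By~\eqref{eq:gprime},
\[
 0\leq Q_\mu(\sin)=-\sum_{\ell\geq1}(a_{\ell-1}-a_\ell)\iint t^\ell\sin x\sin y-\frac12\iint(1-t^2)\varphi''(t)(\sin x-\sin y)^2.
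\]
The kernels $t^\ell$ are positive semidefinite by the Schur product theorem. So every term on the right is nonpositive, and all of them vanish.

If $a_0>a_1$, the term $\ell=1$ gives $\int\sin^2x\dd\mu=0$, so $\supp\mu\subset\{0,\pi\}$. If $\varphi''>0$, the last term shows that any two support points with different sines are antipodal. If such a pair exists, there is no third support point, because its sine would differ from one of theirs. If none exists, the sine is constant on the support, hence zero. In all cases the support lies in an antipodal pair. If both points had mass, the indicator of one would make $Q_\mu$ negative, since $g'(\pi)<0$.
\end{proof}

\section{The degree threshold for exponential interactions: Theorem~\ref{thm:exp}}\label{app:exp}

Here $g(\theta)=\sin\theta\,e^{\beta(\cos\theta-1)}$ and $g'(\theta)=(\cos\theta-\beta\sin^2\theta)e^{\beta(\cos\theta-1)}$. The rescaled force $\hat g(x)=\sqrt\beta\,g(x/\sqrt\beta)$ lives on a circle of length $2\pi\sqrt\beta$. Since $1-\cos\theta\geq2\theta^2/\pi^2$ on $[-\pi,\pi]$,
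\begin{align}
 |\hat g(x)|\leq|x|\,e^{-2x^2/\pi^2},\qquad |\hat g'(x)|\leq(1+x^2)\,e^{-2x^2/\pi^2}\qquad\text{for } |x|\leq\pi\sqrt\beta. \label{eq:tails}
\end{align}
As $\beta\to\infty$, $\hat g$ converges locally in $C^1$ to $\Gamma(x)=xe^{-x^2/2}$.

\subsection{The limiting problem on the line}

Let $\nu$ be a nonzero positive measure on $\R$ that gives uniformly bounded mass to unit intervals. Define stability as in Section~\ref{sec:conditions}, with $\Gamma$ in place of $g$ and with compactly supported continuous $\alpha$. The next proof is the estimate of \citet{PRY}, with a slowly decaying weight added to handle infinite mass.

\begin{lemma}\label{lem:gauss}
If $\nu$ is stable, it is supported on one point.
\end{lemma}
\begin{proof}
The field $\chi=\Gamma*\nu$ is real-analytic. It is not identically zero, since otherwise a narrow nonnegative bump at a support point would make~\eqref{eq:Q} negative. Hence $\supp\nu$ is discrete. Suppose it has more than one point. It then has no largest or smallest point, as $\chi$ would not vanish there. So it is an increasing sequence $(z_k)_{k\in\mathbb Z}$, with masses $m_k$, and stability gives $\chi'(z_k)\geq m_k$.

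At most one gap is longer than $1$. Indeed, $\Gamma'(x)<0$ for $|x|>1$, so the indicator of the atoms between two such gaps would make $Q_\nu$ negative. Every atom is therefore an endpoint of a gap of length at most $1$. For each such gap, \eqref{eq:H} gives
\[
 m_k+m_{k+1}\leq H_\chi(z_k,z_{k+1})\leq\frac14\int_{z_k}^{z_{k+1}}(\Gamma''')_+*\nu.
\]
Let $\rho(x)=e^{-\lambda|x|}$ with $\lambda>0$, so that $\rho(x)\leq e^{\lambda|x-y|}\rho(y)$. Multiply the last inequality by the maximum of $\rho$ on the gap, and sum over these gaps:
\[
 \int\rho\dd\nu\leq\frac{e^\lambda}4\int_\R\rho\cdot\big((\Gamma''')_+*\nu\big)
 \leq\frac{e^\lambda}{4}\Big(\int_\R e^{\lambda|x|}(\Gamma'''(x))_+\dd x\Big)\int\rho\dd\nu.
\]
Since $0<\int\rho\dd\nu<\infty$, letting $\lambda\to0$ gives $\int(\Gamma''')_+\geq4$.

However, $\Gamma''(x)=(x^2-3)\Gamma(x)$, and $\Gamma'''$ is positive exactly for $x_-<|x|<x_+$, where $x_\pm^2=3\pm\sqrt6$. Using $\Gamma(x_-)\leq\Gamma(1)<0.61$ and $\Gamma(x_+)\leq\Gamma(\sqrt5)<0.19$, we reach the contradiction
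\[
 \int_\R(\Gamma''')_+=2\sqrt6\,\big(\Gamma(x_-)+\Gamma(x_+)\big)<1.6\sqrt6<4.\qedhere
\]
\end{proof}

\subsection{Part (a): few missing edges}

Suppose the claim fails. Then there are non-synchronized second-order critical points for parameters $\beta_k$ and $\varepsilon_k$-complete weights, with $\varepsilon_k\sqrt{1+\beta_k}\to0$. By Lemmas~\ref{lem:dirac} and~\ref{lem:compact}, $(\beta_k)$ has no convergent subsequence. Thus $\beta_k\to\infty$.

Rescale the positions to $y_i=\sqrt{\beta_k}\,\theta_i$. Let $M_k$ be the largest $q$-mass of a closed arc of length $1$, and rotate so that this arc is $[0,1]$. Averaging over arcs gives $M_k\geq1/(2\pi\sqrt{\beta_k})$, so $\eta_k=\varepsilon_k/M_k\to0$. Put
\[
 \nu_k=M_k^{-1}\sum_iq_i\delta_{y_i},\qquad \hat\chi_k=\hat g_k*\nu_k.
\]
With $Q_{\nu_k}$ defined from $\hat g_k$, the bounds~\eqref{eq:approx} become
\begin{align}
 |\hat\chi_k(y_i)|\leq\eta_k\|\hat g_k\|_\infty,\qquad Q_{\nu_k}(\alpha)\geq-2\eta_k\|\hat g_k'\|_\infty\int\alpha^2\dd\nu_k. \label{eq:rescaled}
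\end{align}
Both norms are bounded uniformly in $k$, by~\eqref{eq:tails}.

View $\nu_k$ as a measure on $(-\pi\sqrt{\beta_k},\pi\sqrt{\beta_k}]$. It gives mass at most $1$ to each unit arc, and mass $1$ to $[0,1]$. Along a subsequence it converges vaguely to a measure $\nu$ on $\R$, with uniformly bounded mass on unit intervals and $\nu([0,1])\geq1$. By~\eqref{eq:tails}, the contribution of distant points to $\hat\chi_k$ and $\hat\chi_k'$ is uniformly small. So $\hat\chi_k\to\Gamma*\nu$ locally in $C^1$. Passing to the limit in~\eqref{eq:rescaled}, with the expression~\eqref{eq:Q}, shows that $\nu$ is stable. By Lemma~\ref{lem:gauss}, $\nu=m\delta_z$ for some $m>0$ and $z\in\R$.

The limiting field $m\Gamma(x-z)$ is bounded away from zero on $1\leq|x-z|\leq3$. By~\eqref{eq:rescaled}, no $y_i$ lies in that region for large $k$. The nonempty set $I=\{i:|y_i-z|<1\}$ is therefore separated from all other points by an angle greater than $2/\sqrt{\beta_k}$. At such angles $g_k'<0$. This is clear on $[\pi/2,\pi]$, and on $(2/\sqrt{\beta_k},\pi/2]$ it follows from $\beta_k\sin^2\theta\geq16/\pi^2>1$.

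Condition~\eqref{eq:second} for the indicator of $I$ now shows that no edge leaves $I$. The graph is connected, so $I$ contains every point. By Lemma~\ref{lem:arc} the configuration is synchronized, a contradiction. \qed

\subsection{Part (b): a stable polygon}

Let $\beta\geq1$, $m=\lceil4\pi\sqrt\beta\rceil$ and $\theta_j=2\pi j/m$. Then $j/4\leq\sqrt\beta\,\theta_j\leq j/2$. It follows that
\[
 g'(\theta_1)\geq\big(\tfrac78-\tfrac14\big)e^{-1/8}>\tfrac12,\qquad
 |g'(\theta_j)|\leq b_j:=(1+j^2)\,e^{-j^2/(8\pi^2)}\quad\text{for } 1\leq j\leq m/2,
\]
where the second bound uses~\eqref{eq:tails}. Choose an absolute integer $L\geq1$ with $\sum_{j>L}j^2b_j\leq1/4$. Join two vertices of $\mathbb Z/m\mathbb Z$ if their cyclic distance equals $1$ or exceeds $L$. This graph is connected, and the regular $m$-gon is critical by symmetry.

By Cauchy--Schwarz, $\sum_i(\alpha_{i+j}-\alpha_i)^2\leq j^2\sum_i(\alpha_{i+1}-\alpha_i)^2$. So the form in~\eqref{eq:second} is at least
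\[
 \Big(\frac12-\sum_{j>L}j^2b_j\Big)\sum_i(\alpha_{i+1}-\alpha_i)^2\geq\frac14\sum_i(\alpha_{i+1}-\alpha_i)^2,
\]
and the polygon is a nondegenerate maximizer. Set $w_{ii}=1$ and apply Lemma~\ref{lem:repeat} with all $N_i$ equal to an arbitrary $N$. We obtain a connected unweighted graph on $n=mN$ vertices with a non-synchronized nondegenerate maximizer. Its minimum degree is at least
\[
 n-2LN\geq\Big(1-\frac{L}{2\pi\sqrt\beta}\Big)n,
\]
so $C=L/(2\pi)$ works. \qed

\end{document}
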